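# Higher moments of conditional BEKK matrix models: an exact criterion and the limits of its extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the conditional BEKK matrix-F (CBF) model of Zhou, Jiang, Zhu and Li, one spectral radius decides whether the stationary process has a finite mean, and the same condition works for a wide class of innovation laws. The corresponding question for higher moments was left open. We answer it for the CBF model by giving a necessary and sufficient condition for every integer moment and all model orders. We then show that no such answer exists for the wider class. Suppose that the support of the innovation $\Delta$ contains all rank-one positive semidefinite matrices, and that $E(v'\Delta v)^m$ is finite and varies with the unit vector $v$. Then the coefficients giving a finite $m$th moment do not form a semialgebraic set. If the law dominates a multiple of a matrix-F law, this remains true in the first-order model after any change on a null set. For suitable finite mixtures of matrix-F laws, an arbitrarily small rotation turns a model with infinite variance into one with any prescribed finite number of moments, and deciding whether the variance is infinite is NP-hard.

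## 1. Introduction

Zhou et al. (2019) model a realized covariance matrix as $Y_t=\Sigma_t^{1/2}\Delta_t\Sigma_t^{1/2}$, where $\Sigma_t$ follows a BEKK recursion and $\Delta_t$ is matrix-F. Following Boussama et al. (2011), they obtain a stationary solution with finite mean when a certain spectral radius is below one. This theorem is not tied to the matrix-F law: it covers absolutely continuous innovations with mean $I_n$ whose support has $I_n$ as an interior point. Their inference, however, assumes three or four moments of $Y_t$, and they note in their Section 2.2 that an exact condition for higher moments is unknown.

Earlier moment conditions fall into two groups. In univariate GARCH models, a spectral radius condition is necessary and sufficient at every integer order, for general innovations (Bollerslev, 1986; Ling and McAleer, 2002). In multivariate models of BEKK type, the exact results known to us use rotational symmetry. Hafner (2003) treats fourth moments of returns under spherical innovations. Pedersen and Wintenberger (2018) and Matsui and Pedersen (2022) find moment conditions and tail indices of Gaussian BEKK-ARCH processes by rewriting them as linear stochastic recursions. Related linear recursions on positive semidefinite matrices are studied by Kołodziejek and Szpojankowski (2026). The univariate theory and the first-moment theorem both suggest that symmetry is only a convenience. We show that it is essential.

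The paper has three parts. First, we settle the open question for integer moments of the CBF model (Theorem 2.1). For the $m$th moment, the proof needs only that the innovation moments up to order $m$ are rotation invariant.

Second, we drop invariance and study first-order models whose coefficients are multiples of one orthogonal matrix. Under a support condition, we find the exact threshold for every real moment of order at least one (Theorem 3.1).

Third, we use this threshold to show how far Theorem 2.1 can be extended. Under the same support condition, direction dependence of $E(v'\Delta_tv)^m$ rules out every criterion made of finitely many polynomial inequalities (Theorem 4.1). For classical BEKK-GARCH models with fully supported innovations, this determines exactly which laws admit such a criterion (Corollary 4.1). Finite mixtures of matrix-F laws already give discontinuity and computational hardness (Theorems 4.2 and 4.3).

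Several tools are borrowed. Letting the transition operator act on polynomials is the method of polynomial processes (Cuchiero et al., 2012). Our Lyapunov function adapts the systems of inequalities of Eskin et al. (1998). Exterior squares and exponential tilting are standard for products of random matrices (Kesten, 1973; Bougerol and Lacroix, 1985). The contrast between rational and irrational angles is familiar from weighted rotation operators (Antonevich, 1996). The difficulty here is that, without symmetry, the recursion is nonlinear.

Sections 2–4 present the three parts, and Section 5 concludes. All proofs are in the appendices.

Throughout, $\|\cdot\|$ is the spectral norm, $\rho(\cdot)$ is the spectral radius, and $\preceq$ is the Loewner order. For $S\succeq0$, we write $S^{1/2}$ for the symmetric square root, $\lambda_1(S)\ge\lambda_2(S)\ge\cdots$ for the eigenvalues, and $\bar S=S/\operatorname{tr}S$. Positive constants $c,C$ may change from line to line.

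## 2. Model and Isotropic Innovations

### 2.1. Model specification

Fix $n\ge2$ and a positive definite $n\times n$ matrix $\Omega$. Let $\Delta,\Delta_t$ be i.i.d. positive semidefinite matrices with mean $I_n$. The model of orders $(P,Q,K)$ is
$$
Y_t=\Sigma_t^{1/2}\Delta_t\Sigma_t^{1/2},\qquad 
\Sigma_t=\Omega+\sum_{i=1}^P\mathcal A_i(Y_{t-i})+\sum_{i=1}^Q\mathcal B_i(\Sigma_{t-i}),\tag{2.1}
$$
where $\mathcal A_i(S)=\sum_{k=1}^KA_{ki}SA_{ki}'$ and $\mathcal B_i(S)=\sum_{k=1}^KB_{ki}SB_{ki}'$. In the CBF model, $\Delta$ has density proportional to
$$
\det(x)^{(\nu_1-n-1)/2}\det\Big(I_n+\frac{\nu_1}{\nu_2-n-1}x\Big)^{-(\nu_1+\nu_2)/2},\qquad \nu_1,\nu_2>n+1.\tag{2.2}
$$
If instead $\Delta_t=z_tz_t'$, then (2.1) is the BEKK-GARCH model for the returns $\Sigma_t^{1/2}z_t$.

A *stationary solution* is a strictly stationary sequence $(\Sigma_t,Y_t,\Delta_t)$ satisfying (2.1), with $\Delta_t$ independent of $\{(\Sigma_s,\Delta_{s-1}):s\le t\}$. For $p\ge1$, the *moment region* $\mathcal M_p$ is the set of coefficients $(A_{ki},B_{ki})$ for which some stationary solution has $E\|Y_t\|^p<\infty$. For any stationary solution,
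$$
E\|Y_t\|^p<\infty\iff E\|\Sigma_t\|^p<\infty\ \text{ and }\ E\|\Delta\|^p<\infty.\tag{2.3}
$$
This follows from $\|Y_t\|\le\|\Sigma_t\|\|\Delta_t\|$, from $\operatorname{tr}Y_t\ge\lambda_n(\Omega)\operatorname{tr}\Delta_t$, and from Jensen's inequality applied to $E(Y_t\mid\Sigma_t)=\Sigma_t$.

### 2.2. An exact criterion

For an integer $m\ge1$, call $\Delta$ *$m$-isotropic* if $E\|\Delta\|^m<\infty$ and $Ef(U\Delta U')=Ef(\Delta)$ for all orthogonal $U$ and all polynomials $f$ of degree at most $m$.

Let $M=\max(P,Q)$, and set absent coefficients to zero. For a tuple $x=(x_1,\dots,x_M)$ of positive semidefinite matrices, put $x_{M+1}=0$ and
$$
F(x,\Delta)_i=\mathcal A_i(x_1^{1/2}\Delta x_1^{1/2})+\mathcal B_i(x_1)+x_{i+1},\qquad 
\mathcal T_mf(x)=Ef(F(x,\Delta)).
$$
Here $f$ ranges over the finite-dimensional space $\mathcal P_m$ of homogeneous polynomials of degree $m$ in $x$.

**Theorem 2.1.** *Suppose that $\Delta$ is $m$-isotropic. Then $\mathcal T_m$ maps $\mathcal P_m$ into itself, its matrix entries are polynomials in the coefficients, and*
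$$\mathcal M_m=\{\rho(\mathcal T_m)<1\}.$$
*In particular, the CBF model has a stationary solution with $E\|Y_t\|^m<\infty$ if and only if $\nu_2>n+2m-1$ and $\rho(\mathcal T_m)<1$.*

**Remark 1.** The theorem makes the moment assumptions of Zhou et al. (2019) checkable. Their estimation and testing experiments use $n=3$ and $\nu_2\in\{8,10\}$. The fourth moment is infinite in both cases, and the third is infinite when $\nu_2=8$.

## 3. The Rotated Scalar Model

We now drop isotropy. Let $P=Q=K=1$, write $(A,B)$ for the coefficients, and consider
$$A=aO,\qquad B=bO,\qquad a>0,\quad b\ge0,\quad O'O=I_n.$$
The choice $O=I_n$ gives the usual scalar BEKK model. Let $\mathbb G_O$ be the closed group generated by $O$, with Haar probability $dh$. For unit vectors $v$, define
$$
D=a^2\Delta+b^2I_n,\qquad g_p(v)=E(v'Dv)^p,\qquad 
\Lambda_p=\exp\Big\{\max_{v}\int_{\mathbb G_O}\log g_p(hv)\,dh\Big\}.\tag{3.1}
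$$

Two assumptions will be used.

**Assumption 3.1.** The support of $\Delta$ contains $zz'$ for every $z\in\mathbb R^n$.

**Assumption 3.2.** The law of $\Delta$ dominates a positive multiple of some matrix-F law, with any positive definite scale matrix.

Assumption 3.2 implies Assumption 3.1. The latter also holds for BEKK-GARCH models in which $z_t$ has full support.

**Theorem 3.1.** *Let $p\ge1$ be real, and suppose that $E\|\Delta\|^p<\infty$.*

*(i) If $\Lambda_p<1$, then $(aO,bO)$ is an interior point of $\mathcal M_p\subset\mathbb R^{2n^2}$.*

*(ii) If $\Lambda_p>1$ and Assumption 3.1 holds, then $(aO,bO)\notin\mathcal M_p$.*

*(iii) If $\Lambda_p>1$, Assumption 3.2 holds, $b=0$, and $O$ has $n$ distinct eigenvalues, then every neighbourhood of $(aO,0)$ contains an open ball disjoint from $\mathcal M_p$.*

**Remark 2.** Apart from the intercept, one step sends $vv'$ to $(v'Dv)(Ov)(Ov)'$. The innovation changes the size of a rank-one state but not its direction. The theorem says that the worst orbit of directions determines the threshold. Since $g_1\equiv a^2+b^2$, directions play no role for the mean. They also play no role for rotation-invariant laws, in agreement with Proposition 2.13 of Pedersen and Wintenberger (2018).

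## 4. Limits of Moment Criteria

### 4.1. Nonexistence of algebraic criteria

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. The polynomials may have arbitrary real coefficients, so they may depend on $\Omega$ and on the innovation law in any way. By the Tarski–Seidenberg theorem, quantifying over real variables produces no further sets (Bochnak et al., 1998). Thus $\{\rho(\mathcal T)<1\}$ is semialgebraic for every finite matrix $\mathcal T$ with polynomial or rational entries. So is any set defined by the existence of a polynomial Lyapunov function of fixed degree satisfying polynomial inequalities.

**Theorem 4.1.** *Let $m\ge2$ be an integer, and suppose that $E\|\Delta\|^m<\infty$.*

*(i) Suppose that Assumption 3.1 holds and that $E(v'\Delta v)^j$ is nonconstant on the unit sphere for some integer $2\le j\le m$. Then $\mathcal M_m$ is not semialgebraic for any orders $P,Q,K\ge1$.*

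*(ii) Suppose that Assumption 3.2 holds and that $E(v'\Delta v)^m$ is nonconstant on the unit sphere. Then, for $P=Q=K=1$, no semialgebraic set coincides with $\mathcal M_m$ up to a Lebesgue null set.*

Part (ii) shows that the obstruction cannot be removed by discarding exceptional coefficients. In two settings, Theorems 2.1 and 4.1 are exactly complementary.

**Corollary 4.1.** *Let $m\ge2$ and $P,Q,K\ge1$. Suppose that Assumption 3.1 holds, that $E\|\Delta\|^m<\infty$, and that either $\Delta=zz'$ or $n=m=2$. Then $\mathcal M_m$ is semialgebraic if and only if $\Delta$ is $m$-isotropic.*

For example, let $z$ have independent standardized Student components with common finite kurtosis $\varkappa$. Then $E(v'z)^4=3+(\varkappa-3)\sum_iv_i^4$ is nonconstant. Hence this BEKK-GARCH model has no algebraic criterion for the fourth moment of returns.

### 4.2. Mixtures of matrix-F laws

Let $W$ have density (2.2). Let $H$ be independent of $W$, with mean $I_n$ and finitely many positive definite values. Then $\Delta=H^{1/2}WH^{1/2}$ is a finite mixture of matrix-F laws. It satisfies Assumption 3.2 and the innovation conditions in the stationarity theorem of Zhou et al. (2019). By rotation invariance of $W$,
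$$
E(v'\Delta v)^p=w_p\,E(v'Hv)^p,\qquad w_p=EW_{11}^p.\tag{4.1}
$$
Below, $\pm$ denotes a fair random sign. Taking $H=I_n\pm s\,ee'$ with a unit vector $e$ and small $s>0$ makes (4.1) nonconstant for $p>1$. So Theorem 4.1(ii) applies to laws arbitrarily close in total variation to any law (2.2) with $\nu_2>n+2m-1$.

**Example 4.1.** Let $n=2$, $\nu_2>5$, $b=0$ and $H=I_2\pm\frac34\operatorname{diag}(1,-1)$. For $v=(\cos\phi,\sin\phi)'$,
$$E(v'Hv)^2=1+\tfrac9{16}\cos^22\phi=|9+e^{4i\phi}|^2/64.$$
Let $O$ be the rotation by $\theta$. If $e^{4i\theta}$ has order $k$, then $\prod_{j<k}|9+e^{4i(\phi+j\theta)}|=|9^k-(-e^{4i\phi})^k|$, whose maximum is $9^k+1$. If it has infinite order, the orbit average of $\log|9+e^{4i\phi}|$ is $\log9$. By Theorem 3.1, the variance is finite below, and infinite above, the threshold
$$
a^2\sqrt{w_2}=\begin{cases}8\,(9^k+1)^{-1/k},& e^{4i\theta}\text{ has order }k,\\ 8/9,&\theta/\pi\text{ is irrational.}\end{cases}
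$$
This threshold is discontinuous at every rational multiple of $\pi$.

In higher dimensions, the jump at the scalar model can be arbitrarily large.

**Theorem 4.2.** *Let $1<p<q<\infty$, and let $n$ be even with $1+1/n<2^{1-1/p}$. There are a mixture of two matrix-F laws, a number $a\in(0,1)$ and rotations $O_j\to I_n$ such that $(aI_n,0)\notin\mathcal M_p$, while every $(aO_j,0)$ is an interior point of $\mathcal M_q$.*

For $p=2$, dimension $n=4$ works for every $q$. The restriction $p>1$ is necessary, because $a<1$ gives a finite mean. The scalar model is also computationally hard.

**Theorem 4.3.** *Let $\Sigma_t=I_n+a^2Y_{t-1}$, with the mixture innovation above and $\nu_1=\nu_2=n+4$. Given $n$, a rational $a\in(0,1)$, and a list of equally likely rational values of $H$, it is NP-hard to decide whether $(aI_n,0)\notin\mathcal M_2$.*

## 5. Concluding Remarks

The first-moment criterion of Zhou et al. (2019) is both algebraic and valid for general innovations. At higher integer orders it has an exact analogue for the matrix-F law, but no criterion can keep both properties.

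Some cases remain open. Theorem 3.1 does not decide $\Lambda_p=1$. Outside the settings of Corollary 4.1, we do not treat laws that fail to be $m$-isotropic although $E(v'\Delta v)^j$ is constant for all $j\le m$. Finally, the negative results concern the symmetric square root in (2.1). Without rotation invariance, a Cholesky factor defines a different process.

## Appendix A. Proof of Theorem 2.1

We use two elementary facts. Let $V$ be continuous and homogeneous of degree $q>0$ on a closed cone in a finite-dimensional space, with $V(x)\ge\|x\|^q$.

**(F1)** For each $\eta>0$ there is $C$ such that $V(y)\le(1+\eta)V(x)+C\|y-x\|^q$.

If $\|y-x\|\le c\|x\|$ with $c$ small, this follows from uniform continuity on bounded sets and homogeneity. Otherwise $\|y\|\le(1+1/c)\|y-x\|$.

**(F2)** A Feller chain on the cone with $E_xV(X_1)\le\mu V(x)+C$ for some $\mu<1$ has an invariant law with finite $q$th moment.

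Indeed, $\sup_tE_xV(X_t)<\infty$, so the time-averaged laws are tight. Any limit point is invariant and has finite $q$th moment by Fatou's lemma.

**Step 1: the state process.** Put $\omega=(\Omega/M,\dots,\Omega/M)$. Given a stationary solution, define
$$X_{t,i}=\sum_{j=i}^M\{\Omega/M+\mathcal A_j(Y_{t+i-1-j})+\mathcal B_j(\Sigma_{t+i-1-j})\}.$$
Then $X_{t,1}=\Sigma_t$ and $X_{t+1}=\omega+F(X_t,\Delta_t)$. Conversely, the first component of a stationary version of this Feller chain solves (2.1). By (2.3), membership in $\mathcal M_m$ is equivalent to the chain having an invariant law with finite $m$th moment.

**Step 2: polynomials.** The function $f(F(x,\Delta))$ is a polynomial of degree at most $m$ in $\Delta$. When computing $\mathcal T_m$, we may therefore replace $\Delta$ by $U\Delta U'$ with an independent Haar orthogonal $U$. We may then replace $x_1^{1/2}\Delta x_1^{1/2}$ by $G\Delta G'$ for any square $G$ with $GG'=x_1$.

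Thus $\mathcal T_mf$ is a polynomial in $G$, $x_2,\dots,x_M$ and the coefficients, and it is invariant under right multiplication of $G$ by orthogonal matrices. By the first fundamental theorem for the orthogonal group, such a polynomial depends polynomially on $GG'$. Homogeneity is clear, so the first two assertions hold.

Let $f_0(x)=(\sum_i\operatorname{tr}x_i)^m$. Norm $\mathcal P_m$ by the supremum over positive semidefinite tuples with $f_0=1$. Positivity of $\mathcal T_m$ gives
$$\|\mathcal T_m^t\|=\|\mathcal T_m^tf_0\|.\tag{A.1}$$

**Step 3: sufficiency.** If $\rho(\mathcal T_m)<\mu<1$, then $V=\sum_{t\ge0}\mu^{-t}\mathcal T_m^tf_0$ satisfies $V\ge f_0$ and $\mathcal T_mV\le\mu V$. Apply (F1) to absorb $\omega$, and then (F2).

**Step 4: an invariant cone.** Let $\mathcal F$ consist of those $f\in\mathcal P_m$ for which
$$\tilde f(G_1,\dots,G_M)=f(G_1G_1',\dots,G_MG_M')$$
is convex in the square matrices $G_i$. This is a closed convex cone containing $f_0$.

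Every $f\in\mathcal F$ is increasing. Indeed, $0\preceq x_i\preceq y_i$ implies $x_i^{1/2}=y_i^{1/2}C_i$ with $\|C_i\|\le1$. The tuple $(C_i)$ is a convex combination of tuples of orthogonal matrices, so $f(x)\le f(y)$. In particular $f\ge0$, and $\mathcal F$ is pointed.

For $n\times N$ matrices $L_i$ with $N\ge n$, monotonicity gives
$$f((L_iL_i')_i)=\max\{\tilde f((L_iU_i)_i):U_i\in\mathbb R^{N\times n},\ U_i'U_i=I_n\}.$$
Equality is attained when the range of $U_i$ contains the row space of $L_i$. Hence the left side is convex in $(L_i)$.

After the replacements in Step 2, we have $F_i=L_iL_i'$, where $L_i$ consists of the blocks $A_{ki}G_1\Delta^{1/2}$, $B_{ki}G_1$ for $k\le K$, and $G_{i+1}$, with $G_{M+1}=0$. These blocks are linear in $(G_i)$. Therefore $\mathcal T_m\mathcal F\subset\mathcal F$.

**Step 5: necessity.** A linear map preserving a closed, pointed, convex cone with nonempty interior has an eigenvector in that cone for its spectral radius (Berman and Plemmons, 1994, Chapter 1). Apply this in the span of $\mathcal F$. By (A.1), restriction to this span does not change the spectral radius. We obtain $0\ne f\in\mathcal F$ with $\mathcal T_mf=\rho(\mathcal T_m)f$.

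For any positive semidefinite tuple $x$, there is $\eta>0$ with $\eta x_i\preceq\omega_i$ for all $i$. Hence $f(\omega)>0$, and
$$f(x+\omega)\ge\max\{f(\omega),(1+\eta)^mf(x)\}>f(x).$$
Under an invariant law with finite $m$th moment, $0<Ef(X_t)<\infty$ and
$$Ef(X_t)=Ef(X_{t+1})>Ef(F(X_t,\Delta_t))=\rho(\mathcal T_m)Ef(X_t).$$
Thus $\rho(\mathcal T_m)<1$.

Finally, the law (2.2) is rotation invariant, and its diagonal entries are multiples of $F(\nu_1,\nu_2-n+1)$ variables. So $E\|\Delta\|^m<\infty$ exactly when $\nu_2-n+1>2m$. The CBF assertion now follows from (2.3). ∎

## Appendix B. Proof of Theorem 3.1

The function $g_p$ is continuous and positive. By Weyl's equidistribution theorem and equicontinuity,
$$
\frac1t\sum_{s<t}\log g_p(O^sv)\longrightarrow\int_{\mathbb G_O}\log g_p(hv)\,dh\quad\text{uniformly in }v.\tag{B.1}
$$

### B.1. A Lyapunov function

The next lemma is stated for general $O$ and $D$, because it will also be applied to exterior squares.

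**Lemma B.1.** *Let $O$ be an orthogonal $N\times N$ matrix, and let $D\succeq0$ be random with $E\|D\|^q<\infty$, where $q>0$. Let $\mathcal C$ be a closed, not necessarily convex, cone of positive semidefinite matrices preserved by $\Phi(S)=OS^{1/2}DS^{1/2}O'$. Let $\mathcal E$ be a set of unit vectors containing an orthonormal basis of the range of each $S\in\mathcal C$. Suppose that, for some $t\ge1$ and $\mu_0>0$,*
$$\prod_{s<t}E\{(O^sv)'D(O^sv)\}^q\le\mu_0^t\qquad\text{for all }v\in\mathcal E.$$
*Then, for each $\mu>\mu_0$, there is a continuous $q$-homogeneous function $V\ge\|\cdot\|^q$ on $\mathcal C$ with $EV(\Phi(S))\le\mu V(S)$.*

*Proof.* The operator $\Pi f(S)=Ef(\Phi(S))$ preserves continuous $q$-homogeneous functions, by dominated convergence. Put $\alpha_k=(\lambda_1\cdots\lambda_k)^{q/k}$ for $k\le N$, and $\alpha_{N+1}=0$.

Suppose that the range of $S$ lies in that of an orthonormal frame $U=(u_1,\dots,u_k)$. Then the range of $\Phi(S)$ lies in that of $OU$, and
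$$\alpha_k(\Phi(S))=\alpha_k(S)\det(U'DU)^{q/k}.$$
The inequalities of Hadamard and Hölder give
$$E\det(U'DU)^{q/k}\le\prod_{i\le k}\{E(u_i'Du_i)^q\}^{1/k}.$$
If $S\in\mathcal C$ has rank $k$, choose the $u_i$ in $\mathcal E$ and iterate along the frames $O^sU$. This gives $\Pi^t\alpha_k(S)\le\mu_0^t\alpha_k(S)$. If the rank is smaller, both sides vanish.

It follows that, for $\eta>0$, the function $\alpha_{k+1}$ is positive on the compact set where $\|S\|=1$ and $\Pi^t\alpha_k-\mu_0^t\alpha_k\ge\eta$. Hence there is $C_k(\eta)>0$ with
$$\Pi^t\alpha_k\le\mu_0^t\alpha_k+\eta\alpha_1+C_k(\eta)\alpha_{k+1}\quad\text{on }\mathcal C.$$
Put $\beta=\mu^t-\mu_0^t$ and $c_1=1$. Define successively $\eta_k=\beta/(Nc_k)$ and $c_{k+1}=c_kC_k(\eta_k)/\beta$. Then $V_0=\sum_{k\le N}c_k\alpha_k$ satisfies $\Pi^tV_0\le\mu^tV_0$. The function $V=\sum_{s<t}\mu^{-s}\Pi^sV_0$ has the required properties. ∎

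**Proof of Theorem 3.1(i).** Write $\Lambda=\Lambda_p$ and $\xi_t=1+\|\Delta_t\|$. Let $\Phi_t$ be the map $\Phi$ built from $D_t=a^2\Delta_t+b^2I_n$. In the rest of this appendix, the coefficients satisfy
$$\|A-aO\|\le\epsilon,\qquad\|B-bO\|\le\epsilon,\qquad0\le\epsilon\le1.$$
Then $\Sigma_t$ is a Markov chain on $\{S\succeq\Omega\}$, and
$$
\Sigma_{t+1}=\Phi_t(\Sigma_t)+\Omega+R_t,\qquad\|R_t\|\le C\epsilon\,\xi_t\|\Sigma_t\|.\tag{B.2}
$$
We write $E_S$ for expectation given $\Sigma_0=S$.

Let $\mu>\Lambda$. By (B.1), Lemma B.1 applies to the full positive semidefinite cone with $q=p$ and a rate between $\Lambda$ and $\mu$. Call the resulting function $V_1$. By (F1) and (B.2), for all small $\epsilon$,
$$E_SV_1(\Sigma_1)\le\mu V_1(S)+C.\tag{B.3}$$
If $\Lambda<1$, take $\mu<1$ and apply (F2) and (2.3). ∎

### B.2. Growth along the worst orbit

**Lemma B.2.** *Suppose that Assumption 3.1 holds and $\Lambda>1$. Let $v_*$ attain the maximum in (3.1). For every sufficiently small $\delta>0$ there is $c_0>0$ with the following property. If $S$ belongs to*
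$$\mathcal U=\{S\succeq\Omega:\|\bar S-v_*v_*'\|<c_0\}$$
*and $\epsilon e^{4\delta T}\le c_0$, then*
$$E_S(\operatorname{tr}\Sigma_T)^p\ge c_0(\Lambda e^{-\delta})^T(\operatorname{tr}S)^p.$$

*Proof.* Constants may depend on $\delta$, but not on $\epsilon$, $S$ or $T$. Since $\epsilon\le c_0$, we may take $\epsilon$ as small as needed. Put $r(S)=\lambda_2(S)/\lambda_1(S)$ and $r_t=r(\Sigma_t)$. Because $S\succeq\Omega$,
$$1/\|S\|\le Cr(S).\tag{B.4}$$

**Step 1: the second eigenvalue.** For orthonormal $v,w$, the quadratic form of $\wedge^2D$ at $v\wedge w$ equals $(v'Dv)(w'Dw)-(v'Dw)^2$. Assumption 3.1 implies that $v'Dw\neq0$ with positive probability. By the Cauchy–Schwarz inequality and compactness, there is $\kappa<1$ such that, for all such pairs,
$$E\{(v'Dv)(w'Dw)-(v'Dw)^2\}^{p/2}\le\kappa\{g_p(v)g_p(w)\}^{1/2}.$$

Let $\mathcal C$ be the closure of $\{\wedge^2S:S\succeq0\}$. By compactness of the orthogonal group, each element of $\mathcal C$ is diagonal in a basis $(u_i\wedge u_j)_{i<j}$ with $(u_i)$ orthonormal. Also, $\wedge^2$ commutes with products and square roots. So Lemma B.1 applies to $\wedge^2O$ and $\wedge^2D$, with $q=p/2$ and $\mathcal E=\{v\wedge w:v,w\text{ orthonormal}\}$. By (B.1), it yields a function $V_2$ for any rate above $\kappa\Lambda$.

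Fix $\mu_2$ with $\max(\kappa\Lambda,\Lambda^{3/4})<\mu_2<\Lambda$, and take $V_2$ with a rate below $\mu_2$. Let $\delta<\log(\Lambda/\mu_2)$ and $\mu_1=\Lambda e^\delta$. Then $\mu_1^{1/2}<\mu_2$ and $\Lambda e^{-\delta}>\Lambda^{1/2}$.

By (B.3), $E_S\|\Sigma_t\|^p\le C\mu_1^t\|S\|^p$. The inequality $\|\wedge^2X-\wedge^2Z\|\le\|X-Z\|(\|X\|+\|Z\|)$ and (B.2) give
$$\|\wedge^2\Sigma_{t+1}-\wedge^2\Phi_t(\Sigma_t)\|\le C\xi_t^2(\|\Sigma_t\|+\epsilon\|\Sigma_t\|^2).$$
By (F1), the numbers $y_t=E_SV_2(\wedge^2\Sigma_t)$ therefore satisfy
$$y_{t+1}\le\mu_2y_t+C\mu_1^{t/2}\|S\|^{p/2}+C\epsilon^{p/2}\mu_1^t\|S\|^p.$$
Iterate this, using (B.4) and $\|\wedge^2S\|=\|S\|^2r(S)$, to obtain
$$
E_S\{(\operatorname{tr}\Sigma_t)^pr_t^{p/2}\}\le C(\operatorname{tr}S)^p\{\mu_2^tr_0^{p/2}+\epsilon^{p/2}\mu_1^t\}.\tag{B.5}
$$

**Step 2: a change of measure.** Put
$$J_t=\frac{\operatorname{tr}\Sigma_{t+1}}{\operatorname{tr}\Sigma_t},\qquad\zeta_t=E(J_t^p\mid\Sigma_t),\qquad v_t=O^tv_*,\qquad d_t=\|\bar\Sigma_t-v_tv_t'\|.$$
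Define a probability $\mathbb P^*$ whose density on $\sigma(\Delta_0,\dots,\Delta_{t-1})$, for $t\le T$, is the martingale
$$\prod_{s<t}\frac{J_s^p}{\zeta_s}=\frac{(\operatorname{tr}\Sigma_t)^p}{(\operatorname{tr}S)^p\prod_{s<t}\zeta_s}.$$

By (B.2), $v_t'D_tv_t\le J_t+C\xi_t(d_t+\epsilon)$. Minkowski's inequality gives $\zeta_t^{1/p}\ge g_p(v_t)^{1/p}-C(d_t+\epsilon)$. Choose $\eta>0$ such that $\zeta_t\ge e^{-\delta/2}g_p(v_t)$ whenever $d_t,\epsilon\le\eta$, and let $\tau=\inf\{t:d_t>\eta\}$. By (B.1),
$$\prod_{s<t}\zeta_s\ge c(\Lambda e^{-\delta})^t\quad\text{on }\{\tau\ge t\}.\tag{B.6}$$
With $\vartheta=\mu_2e^\delta/\Lambda<1$, the bounds (B.5) and (B.6) yield
$$E^*(r_t^{p/2};\tau\ge t)\le C\{\vartheta^tr_0^{p/2}+\epsilon^{p/2}e^{2\delta t}\}.\tag{B.7}$$

**Step 3: the direction.** Let $u$ be a leading unit eigenvector of $\Sigma_t$. The matrix $(\Sigma_t/\|\Sigma_t\|)^{1/2}$ is within $r_t^{1/2}$ of $uu'$. So (B.2) and (B.4) give
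$$\Sigma_{t+1}=\|\Sigma_t\|\{(u'D_tu)Ouu'O'+Z\},\qquad\|Z\|\le C\xi_t(r_t^{1/2}+\epsilon).$$
Subtracting $(\operatorname{tr}\Sigma_{t+1})Ouu'O'$ shows that $\|\bar\Sigma_{t+1}-Ouu'O'\|\le C\|Z\|/J_t$. Moreover, $\|\bar\Sigma_t-uu'\|\le nr_t$ and $J_t\le C\xi_t$. Therefore
$$d_{t+1}\le d_t+C(\xi_t/J_t)(r_t^{1/2}+\epsilon).$$

Under $\mathbb P^*$, the conditional mean of $(\xi_t/J_t)^p$ given the past is $E\xi_t^p/\zeta_t$, which is bounded on $\{\tau>t\}$. Minkowski's inequality and (B.7) now give
$$
\{E^*d_{\min(\tau,T)}^p\}^{1/p}\le d_0+C\sum_{t<T}\{\vartheta^{t/p}r_0^{1/2}+\epsilon^{1/2}e^{2\delta t/p}\}
\le d_0+Cr_0^{1/2}+C(\epsilon e^{4\delta T})^{1/2}.
$$
Since $r_0\le2d_0$ when $d_0\le1/2$, the right side is at most $\eta/2$ if $c_0$ is small. Then $\mathbb P^*(\tau\le T)\le1/2$. By (B.6),
$$E_S(\operatorname{tr}\Sigma_T)^p=(\operatorname{tr}S)^pE^*\prod_{t<T}\zeta_t\ge\tfrac c2(\Lambda e^{-\delta})^T(\operatorname{tr}S)^p.$$
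Decreasing $c_0$ if necessary completes the proof. ∎

**Proof of Theorem 3.1(ii).** Take $\epsilon=0$. If $\Sigma_0=S$ and $\Delta_0=zz'$ with $z=LS^{-1/2}O'v_*$, then
$$\Sigma_1=\Omega+a^2L^2v_*v_*'+b^2OSO'.$$
This lies in $\mathcal U$ for large $L$. By Assumption 3.1 and continuity, the chain enters $\mathcal U$ in one step with positive probability from every state. So every stationary law charges $\mathcal U$. Lemma B.2 then gives $E(\operatorname{tr}\Sigma_0)^p\ge c\Lambda^{T/2}$ for all $T$, and the moment is infinite. ∎

### B.3. Proof of Theorem 3.1(iii)

For nearby coefficients, Lemma B.2 gives growth only for a limited time. We show that the chain can then return to $\mathcal U$ at a cost polynomial in $\epsilon$.

By Assumption 3.2, the law of $\Delta$ dominates the density $c(\|x\|+\|x^{-1}\|)^{-N_0}$ on positive definite matrices, for some $N_0$. Put
$$\ell=2n-1,\qquad N_1=2\ell N_0,\qquad N_2=2(N_1+1)/\log\Lambda.$$
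Fix $\delta<1/(8N_2)$ small enough for Lemma B.2. This fixes $\mathcal U$.

**Step 1: reaching a well-conditioned state.** Since $O$ has distinct eigenvalues, it has a cyclic unit vector $u$, which is also cyclic for $O'$. Let $B_0=uu'$. The products of length $\ell$ in $aO$ and $B_0$ include nonzero multiples of
$$O^iB_0^{\ell-i-j}O^j=O^iuu'O^j,\qquad0\le i,j<n,$$
and these span all $n\times n$ matrices. Hence $\sum_\Psi(x'\Psi y)^2\ge c$ for all unit $x,y$, where $\Psi$ ranges over the products of length $\ell$. The same bound, with smaller $c$, holds for all $(A,B_1)$ in an open neighbourhood $\mathcal N$ of $(aO,B_0)$ on which $\|B_1\|<2$.

From now on, take coefficients in the nonempty open set
$$\mathcal N_\epsilon=\{(A,\epsilon B_1/2):(A,B_1)\in\mathcal N,\ \|A-aO\|<\epsilon\}.$$
The event that $I_n/2\preceq\Delta_t\preceq2I_n$ for all $0\le t<\ell$ has fixed positive probability. On it, $\Sigma_{t+1}\succeq(\epsilon^2/4)(A\Sigma_tA'+B_1\Sigma_tB_1')$ for these $t$. So, from any $S\succeq\Omega$, the matrix $\Gamma=\Sigma_\ell/\operatorname{tr}S$ satisfies
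$$c\epsilon^{2\ell}I_n\preceq\Gamma\preceq CI_n.$$

**Step 2: returning to $\mathcal U$.** Let $\mathcal D$ be the ball of symmetric matrices of radius $1/2$ about $I_n+LO'v_*v_*'O$. If also $Y_\ell/\operatorname{tr}S\in\mathcal D$, then
$$\|\Sigma_{\ell+1}/\operatorname{tr}S-a^2Lv_*v_*'\|\le C(1+\epsilon L).$$
Fix $L$ large. For all small $\epsilon$, this forces $\Sigma_{\ell+1}\in\mathcal U$ and $\operatorname{tr}\Sigma_{\ell+1}\ge\operatorname{tr}S$.

The required values of $\Delta_\ell$ form the set $\Gamma^{-1/2}\mathcal D\Gamma^{-1/2}$. Its volume is $\det(\Gamma)^{-(n+1)/2}\operatorname{vol}(\mathcal D)\ge c$, and its elements satisfy $\|x\|+\|x^{-1}\|\le C\epsilon^{-2\ell}$. Thus, with $f(S)=(\operatorname{tr}S)^p1_{\mathcal U}(S)$,
$$E_Sf(\Sigma_{\ell+1})\ge c\epsilon^{N_1}(\operatorname{tr}S)^p\qquad\text{for all }S\succeq\Omega.\tag{B.8}$$

**Step 3: conclusion.** Let $T=\lceil N_2\log(1/\epsilon)\rceil$. Then $\epsilon e^{4\delta T}\le C\epsilon^{1/2}$ and $(\Lambda e^{-\delta})^T\ge\epsilon^{-N_1-1}$. For small $\epsilon$, Lemma B.2 and (B.8) give
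$$E_Sf(\Sigma_{T+\ell+1})\ge c\epsilon^{-1}f(S)\ge2f(S).$$
Every stationary law $\pi$ therefore has $\pi(f)\ge2\pi(f)$, while $\pi(f)>0$ by (B.8). Hence $\pi(f)=\infty$, and $\mathcal N_\epsilon\cap\mathcal M_p=\emptyset$ for all small $\epsilon$. ∎

## Appendix C. Proofs for Section 4

Let $d=\lfloor n/2\rfloor$. Given an orthonormal basis $(e_i)$, let $O(\theta)$ rotate the plane of $e_{2j-1},e_{2j}$ by $\theta_j$ for $j\le d$, and fix $e_n$ when $n$ is odd.

**Lemma C.1.** *Let $g$ be an even real polynomial that is positive and nonconstant on the unit sphere, and put $L(O)=\max_v\int_{\mathbb G_O}\log g(hv)\,dh$. There are a basis, angles $\theta_2,\dots,\theta_d$ and a number $L_0$ such that $O_\phi=O(\phi,\theta_2,\dots,\theta_d)$ satisfies the following.*

*(i) $L(O_\phi)>L_0$ on a countable dense set of $\phi$, and $L(O_\phi)=L_0$ elsewhere.*

*(ii) $O_\phi$ has distinct eigenvalues for all but finitely many $\phi$ modulo $2\pi$.*

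*Proof.* Represent $g$ on the sphere by a polynomial of least degree $N\ge1$. Its leading homogeneous part $g^{\rm top}$ is not divisible by $\sum_ix_i^2$. That quadratic is square-free, so by the Nullstellensatz $g^{\rm top}$ does not vanish on all of its complex zeros. Hence $g^{\rm top}(u\pm iw)\ne0$ for some orthonormal pair $u,w$.

By analyticity on $SO(n)$, the bases with $g^{\rm top}(e_{2j-1}-ie_{2j})\ne0$ for all $j\le d$ form a dense set. Choose such a basis. If $n$ is odd, also require $\log g(e_n)$ to be smaller than the spherical mean of $\log g$, which is a nonempty open condition.

Let $L_0$ be the maximum over $v$ of the mean of $\log g(O(\theta)v)$ over the whole torus, and let $v$ attain it. Since $L_0$ is at least the spherical mean, $v\ne\pm e_n$ when $n$ is odd. So $v$ has a nonzero component in some plane, which we relabel as the first.

The function $\psi(\theta)=g(O(\theta)v)$ is a trigonometric polynomial in $\theta_1$. Its coefficient of $e^{iN\theta_1}$ is a nonzero multiple of $g^{\rm top}(e_1-ie_2)$, so it is nonconstant. If $\log\psi$ were also a trigonometric polynomial in $\theta_1$, then $\psi$ would be a Laurent polynomial in $e^{i\theta_1}$ without zeros in $\mathbb C\setminus\{0\}$. It would be a monomial and, being real, a constant. Therefore $\log\psi$ has nonzero Fourier coefficients at indices $k\in\mathbb Z^d$ with $|k_1|$ arbitrarily large.

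Choose $\theta_2,\dots,\theta_d$ so that they and $2\pi$ are rationally independent. This gives (ii). For all but countably many $\phi$, the powers of $O_\phi$ are dense in the torus, and $L(O_\phi)=L_0$. For every $\phi$, the function
$$\chi\longmapsto\int_{\mathbb G_{O_\phi}}\log g(hO(\chi)v)\,dh$$
has mean $L_0$ on the torus, so $L(O_\phi)\ge L_0$.

Now let $k$ be one of the indices above, with $k_1\ne0$, and suppose that $k'(\phi,\theta_2,\dots,\theta_d)\in2\pi\mathbb Z$. The displayed function then has the same $k$th Fourier coefficient as $\log\psi$. It is therefore nonconstant, and $L(O_\phi)>L_0$. These $\phi$ form $|k_1|$ equally spaced points on the circle, which proves density. ∎

**Proof of Theorem 4.1.** (i) Setting extra coefficients to zero reduces the claim to $P=Q=K=1$. Choose $\beta\ge0$ such that $g(v)=E(v'\Delta v+\beta^2)^m$ is nonconstant. This is possible because its difference at two suitable unit vectors is a nonzero polynomial in $\beta$. For $b=a\beta$, we have $\Lambda_m=a^{2m}e^{L(O)}$. With $\mathcal S=\mathcal M_m$, Theorem 3.1 gives
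$$\sup\{a>0:(aO_\phi,a\beta O_\phi)\in\mathcal S\}=e^{-L(O_\phi)/(2m)}.\tag{C.1}$$
If $\mathcal S$ were semialgebraic, so would be the set of $(\cos\phi,\sin\phi)$ at which this supremum is below $e^{-L_0/(2m)}$. By Lemma C.1, that set is countably infinite. But a semialgebraic subset of the circle is a finite union of points and arcs, which is a contradiction.

(ii) Take $\beta=0$. Suppose that a semialgebraic set $\mathcal S_0$ agrees with $\mathcal M_m$ outside a null set. Let $\mathcal S$ be the interior of the closure of $\mathcal S_0$, which is again semialgebraic.

If $\Lambda_m<1$, Theorem 3.1(i) shows that $\mathcal S_0$ is dense near $(aO_\phi,0)$. So this point lies in $\mathcal S$.

If $\Lambda_m>1$ and $O_\phi$ has distinct eigenvalues, Theorem 3.1(iii) gives balls arbitrarily near $(aO_\phi,0)$ in which $\mathcal S_0$ is null. A semialgebraic null set is nowhere dense, so this point does not lie in $\mathcal S$.

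Thus (C.1) holds for all but finitely many $\phi$, and the same contradiction follows. ∎

**Proof of Corollary 4.1.** By Theorems 2.1 and 4.1(i), it suffices to show that constancy of $E(v'\Delta v)^j$ for all $j\le m$ implies $m$-isotropy.

If $\Delta=zz'$, the form $E(v'z)^{2j}$ determines all moments of $z$ of order $2j$. These therefore agree for $z$ and $Uz$.

If $n=m=2$, write $v'\Delta v=\alpha+\gamma'(\cos2\phi,\sin2\phi)'$, where $(\alpha,\gamma)\in\mathbb R\times\mathbb R^2$ are linear coordinates of $\Delta$. Orthogonal conjugation fixes $\alpha$ and acts orthogonally on $\gamma$. Constancy gives $E\gamma=0$, $E\alpha\gamma=0$ and $E\gamma\gamma'\propto I_2$, which is 2-isotropy. ∎

**Proof of Theorem 4.2.** Let $e=d^{-1/2}\sum_{j\le d}e_{2j-1}$, $H=I_n\pm s\,ee'$ with $0<s<1$, and $b=0$. The moments of the F distribution show that $w_q\to1$ as $\nu_1,\nu_2\to\infty$. So we can choose $s$, $\nu_1$, $\nu_2$ and $a$ with
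$$w_q^{1/q}(1+1/n)<a^{-2}<(1+s)2^{-1/p}.$$
In particular, $a<1$. For $O=I_n$, taking $v=e$ in (4.1) and using $w_p\ge1$ gives $\Lambda_p^{1/p}\ge a^2(1+s)2^{-1/p}>1$.

Now choose rotations $O_j\to I_n$, each with powers dense in the torus. For every unit $v$, the torus mean of $(e'O(\theta)v)^2$ is $1/n$. Since $v'Hv\le1+(e'v)^2$, Jensen's inequality gives $\Lambda_q^{1/q}\le a^2w_q^{1/q}(1+1/n)<1$ at each $O_j$. Theorem 3.1(i) and (ii) complete the proof. ∎

**Proof of Theorem 4.3.** We reduce from the clique problem. Take a graph on $n$ vertices with nonempty edge set $\mathcal E$ and clique number $k_*$. Let $H=I_n\pm\frac12(e_ie_j'+e_je_i')$, where $\{i,j\}$ is a uniform edge and $(e_i)$ is the standard basis. Then
$$E(v'Hv)^2=1+|\mathcal E|^{-1}\sum_{\{i,j\}\in\mathcal E}v_i^2v_j^2.$$
Motzkin and Straus (1965) proved that the maximum of $\sum_{\{i,j\}\in\mathcal E}x_ix_j$ over the probability simplex is $(1-1/k_*)/2$. Hence $\Lambda_2=a^4\varphi(k_*)$, where
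$$\varphi(k)=w_2\Big(1+\frac{1-1/k}{2|\mathcal E|}\Big),\qquad w_2=\frac{3(n+6)}{n+4}.$$
Given $2\le k\le n$, the numbers $\varphi(k-1)$ and $\varphi(k)$ lie in $(1,6)$ and differ by at least $n^{-4}$. So a rational $a\in(0,1)$ with $\varphi(k-1)<a^{-4}<\varphi(k)$ can be computed in polynomial time. By Theorem 3.1, $(aI_n,0)\notin\mathcal M_2$ exactly when $k_*\ge k$. ∎
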